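# Q-Learning with Compressed Updates: Sharp Stability Thresholds for Error-Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error-feedback makes biased compression safe in stochastic optimization. Mitra, Pappas, and Hassani showed that it does the same for temporal difference (TD) learning and for strongly monotone stochastic approximation. Tabular Bellman operators, which contract in the sup-norm, need not satisfy that monotonicity condition. We ask: *how large a step-size can a Bellman iteration take once its updates pass through error-feedback?* Let $H=1/(1-\gamma)$ be the horizon and $\delta$ the compression factor. Over all sup-norm contractive compressors, the answer is $(1+o(1))\sqrt{\pi e/8}/((\delta-1)\log H)$ for noiseless policy evaluation, $\Theta(1/(\delta\sqrt H))$ for noiseless control, and $\Theta(1/(\delta H))$ for sampled Q-learning. Our convergence guarantees also cover Top-$k$ and the scaled sign. Finally, we give a four-state problem on which Q-learning with Top-2 compression and error-feedback diverges almost surely, although it stays bounded when error-feedback is removed.

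## 1. Introduction

Biased compressors can make gradient methods diverge. The usual remedy is error-feedback (EF): whatever the compressor discards is stored and added to the next update [2–5]. Mitra, Pappas, and Hassani [1] brought this mechanism to reinforcement learning (RL). They obtained parallel guarantees for TD learning and for nonlinear stochastic approximation, including those instances of Q-learning that satisfy a Euclidean strong monotonicity condition. This parallel suggests a question: *is error-feedback as benign for control as it is for policy evaluation?*

**Motivation.** Strong monotonicity fails for very simple control problems. Take one state, two actions, and zero rewards. At the Q-vector $\theta=(2,1)$, the update direction $g$ satisfies $\langle\theta-\theta^*,g\rangle=6\gamma-5$, which is positive for $\gamma>5/6$. What every tabular problem does have is a sup-norm contraction, and this keeps the uncompressed iteration stable for all step-sizes $\alpha\le1$. In contrast, even the noiseless guarantee in [1, Theorem 4] uses a step-size of order $1/(\delta H)$. We determine how much of such a restriction is real for Bellman iterations.

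### 1.1 Our Contributions

1. **An Exact Threshold for Policy Evaluation.** For noiseless evaluation, worst-case stability is decided by whether $\alpha(\delta-1)\Gamma$ is below or above 1. Here $\Gamma$ is an explicit series that grows like $\log H$ (Theorem 1).

2. **A Separation between Evaluation and Control.** For noiseless control, the threshold is $\Theta(1/(\delta\sqrt H))$ (Theorem 2). Each constant-factor reduction of the error therefore costs $\Theta(\delta H^{3/2})$ iterations, against $\Theta(\delta H\log H)$ for evaluation. Without compression, both cost $\Theta(H)$.

3. **A Sharp Threshold under Sampling.** With sampled transitions, the threshold for control drops to $\Theta(1/(\delta H))$ (Theorem 3).

4. **Divergence of Top-$k$ Caused by Error-Feedback.** The factor $H$ is attained by a standard compressor. Top-2 with EF diverges almost surely at step-sizes of order $1/H$ (Theorem 4).

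**Scope of our Work.** We study the EF recursion of [1] with a constant step-size and synchronous tabular updates. The lower bounds concern this recursion, not all communication protocols. Those in Theorems 1–3 use compressors designed for the purpose. We do not show that Top-$k$ attains the two noiseless thresholds.

### 1.2 Related Work

• **Error-Feedback in Optimization.** Convergence analyses appear in [3–5], and we use their perturbed iterate, which goes back to [6]. Thomsen, Taylor, and Dieuleveut [7, 8] give tight worst-case analyses for smooth strongly convex problems. They also find tunings for which EF prevents convergence [7]. The horizon factors found here have no counterpart for Euclidean contractions (Remark 1).

• **Compression in RL.** Besides [1], the closest work is that of Beikmohammadi, Khirirat, and Magnússon [9], who give error bounds for federated Q-learning with EF and sup-norm contractive compressors. Other quantized RL schemes appear in [10, 11]. To our knowledge, none of these works determines a stability threshold or shows that EF can destabilize Q-learning.

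• **Fixed-Point Iterations and Robust Stability.** Averaged nonexpansive iterations have residuals of order $t^{-1/2}$ in every norm [12, 13]. Bravo, Cominetti, and Pavez-Signé [14] extend this to inexact iterations. Lemma 4 is a discounted counterpart, and borrows from this literature the idea of bounding all pairwise distances together. Lemma 3 follows the spirit of the converse small-gain theorem of Dahleh and Ohta [15]. The observation that maximization turns zero-mean errors into upward bias is due to Thrun and Schwartz [16].

## 2. Model and Problem Setup

Consider a finite Markov decision process (MDP) with $K$ state-action pairs and discount factor $\gamma$. Action sets may depend on the state. The Bellman operator on $\mathbb R^K$ is
$$F(\theta)(s,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\max_{a'}\theta(s',a').$$
It is a $\gamma$-contraction in the sup-norm $\|\cdot\|$, with fixed point $\theta^*$. *Policy evaluation* is the case of one action per state, where $F(\theta)=r+\gamma P\theta$.

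**The Algorithm.** Given a compressor $\mathcal Q:\mathbb R^K\to\mathbb R^K$, start from $\theta_0$ and $e_{-1}=0$, and iterate
$$g_t=F_t(\theta_t)-\theta_t,\quad v_t=e_{t-1}+g_t,\quad \theta_{t+1}=\theta_t+\alpha\mathcal Q(v_t),\quad e_t=v_t-\mathcal Q(v_t).\tag{1}$$
In the *mean-path* setting, $F_t=F$. In the *sampled* setting, $F_t$ replaces each average over $s'$ by one draw, independently across pairs and times.

Let $\sigma$ be the largest possible value of $\|F_t(\theta^*)-\theta^*\|$. It vanishes in the mean-path setting, and also when all rewards are zero.

**Compressors.** With the convention $\operatorname{sign}(0)=1$, we call $\mathcal Q$ *admissible with factor $\delta$* in each of three cases:

1. $\mathcal Q$ is *$\delta$-contractive*: $\|\mathcal Q(v)-v\|\le(1-1/\delta)\|v\|$ for all $v$.
2. $\mathcal Q$ is Top-$k$, with any tie-breaking rule, and $\delta=\lceil K/k\rceil$.
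3. $\mathcal Q(v)=(\|v\|_1/K)\operatorname{sign}(v)$ and $\delta=K$.

Throughout, $H\ge8$, $\delta\ge2$, and $0<\alpha\le1/2$. The symbols $c,C,H_0$ denote positive universal constants, and
$$\rho=1-\frac1\delta,\qquad q=1-\frac\alpha H,\qquad \lambda=1-\frac{\alpha}{2H},\qquad r_0=\|F(\theta_0)-\theta_0\|.$$

## 3. Analysis of Mean-Path Policy Evaluation

For a polynomial $f(z)$, let $|f|_1$ be the sum of the absolute values of its coefficients. Define
$$B(z)=\gamma z-1,\qquad A(z)=1+\alpha B(z),\qquad \Gamma=|B|_1+\alpha\sum_{j\ge0}|B^2A^j|_1 .$$

**Theorem 1.** *Consider mean-path policy evaluation.*

*(a) If $\alpha(\delta-1)\Gamma<1$, then $\theta_t\to\theta^*$ geometrically for every instance and every $\delta$-contractive compressor.*

*(b) If $\alpha(\delta-1)\Gamma>1$, then $\|\theta_t\|$ grows exponentially for some instance, initial point, and $\delta$-contractive compressor.*

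*(c) As $H\to\infty$, uniformly in $\alpha$, we have $\Gamma=(1+o(1))\sqrt{8/(\pi e)}\,\log H/(1-\alpha)$.*

*(d) If $\alpha\le c/(\delta\log H)$, every admissible compressor gives $\|\theta_t-\theta^*\|\le2Hr_0\lambda^t$.*

**Discussion.** Parts (a)–(c) place the transition at
$$\alpha=(1+o(1))\frac{\sqrt{\pi e/8}}{(\delta-1)\log H}.$$
So the horizon does restrict the step-size, but only logarithmically.

**Remark 1.** The horizon factor comes from the norm. Suppose $F$ and $\mathcal Q$ instead satisfy their contraction conditions in the Euclidean norm. Then $2\langle\theta_t-\theta^*,g_t\rangle\le-\|g_t\|_2^2$. For $x_t=\theta_t+\alpha e_{t-1}$, this gives
$$\|x_{t+1}-\theta^*\|_2^2\le\|x_t-\theta^*\|_2^2-\alpha(1-\alpha)\|g_t\|_2^2+2\alpha^2\|e_{t-1}\|_2\|g_t\|_2 .$$
Young's convolution inequality yields $\sum_{t\le T}\|e_{t-1}\|_2\|g_t\|_2\le(\delta-1)\sum_{t\le T}\|g_t\|_2^2$. Hence $g_t\to0$ whenever $\alpha<1/(2\delta-1)$, for every $H$. This is essentially the argument of [5].

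## 4. Analysis of Mean-Path Control

**Theorem 2.** *Consider the mean-path setting.*

*(a) If $\alpha\le1/(60\,\delta\sqrt H)$, then $\|\theta_t-\theta^*\|\le3Hr_0\lambda^t$ for every MDP and every admissible compressor.*

*(b) If $H\ge H_0$ and $\alpha\ge C/(\delta\sqrt H)$, then $\|\theta_t\|$ grows exponentially for some MDP, initial point, and $\delta$-contractive compressor. The MDP has deterministic transitions and at most two actions per state.*

**Discussion.** Suppose the step-size may depend only on $(\delta,H)$, and let $\varepsilon\le1/2$. Over $\delta$-contractive compressors, the worst-case time after which the error stays below $\varepsilon Hr_0$ is, for the best step-size,
$$\Theta\big(\delta H\log H\,\log(1/\varepsilon)\big)\ \text{ for evaluation},\qquad \Theta\big(\delta H^{3/2}\log(1/\varepsilon)\big)\ \text{ for control}.$$
The upper bounds are Theorems 1(d) and 2(a). For the lower bounds, step-sizes above the threshold diverge. Below it, a single state-action pair with the identity compressor has error exactly $Hr_0q^t$.

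For large $H$, the compressors in Theorems 1(b) and 2(b) can also be made to satisfy $\|\mathcal Q(v)-v\|_2^2\le(1-1/\delta)\|v\|_2^2$, the condition used in [1].

## 5. Analysis of Sampled Q-Learning

**Theorem 3.** *Consider the sampled setting.*

*(a) If $\alpha\le1/(120\,\delta H)$, then for every MDP, every admissible compressor, and every sample path,*
$$\|\theta_t-\theta^*\|\le2\lambda^t\|\theta_0-\theta^*\|+8H\sigma .$$

*(b) If $\alpha\ge32/(\delta H)$, then $\sup_t\mathbb E\|\theta_t\|=\infty$ for some three-state MDP with zero rewards, initial point, and $\delta$-contractive compressor.*

The next result shows that the instability does not require an artificial compressor.

**Theorem 4.** *There is a universal $\Lambda_0$ with the following property. Fix $\Lambda\ge\Lambda_0$, let $H$ be sufficiently large, and set $\alpha=\Lambda/H$. There are a zero-reward MDP with four states and $K=5$, and an initial point, for which the sampled recursion (1) with Top-2 satisfies*
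$$\liminf_{t\to\infty}\frac1t\log\|\theta_t\|>0\quad\text{almost surely}.$$

**Discussion.** On a zero-reward MDP, uncompressed Q-learning satisfies $\|\theta_t\|\le q^t\|\theta_0\|$ on every path. Top-$k$ without EF never increases $\|\theta_t\|$, since each coordinate is either left alone or averaged with its target. The divergence is therefore due to error-feedback. Here $\delta=3$, so Theorem 3(a) gives convergence on the same MDP when $\alpha\le1/(360H)$. Our value of $\Lambda_0$ is very large and has not been optimized.

## 6. Overview of the Proof Techniques

Put $u_t=\alpha e_{t-1}$ and $x_t=\theta_t+u_t$. Then (1) gives
$$x_{t+1}=x_t+\alpha g_t,\qquad g_t=F_t(x_t-u_t)-(x_t-u_t).\tag{2}$$
This is a feedback loop. The compressor maps residuals $g$ to perturbations $u$ with gain $O(\alpha\delta)$. The Bellman iteration maps perturbations back to residuals. Each threshold comes from identifying this second gain.

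After $j$ steps, the iteration has averaged its input with binomial weights of variance about $\alpha j$. Each difference of these weights gains a factor $(\alpha j)^{-1/2}$, and discounting cuts off the sum at $\alpha j\approx H$. With $m$ differences, the gain is of order $\int_1^Hs^{-m/2}ds$.

- In evaluation, the perturbation enters through one difference and the residual takes another. The gain is $\log H$.
- In control, the maximum converts opposite perturbations of two tied actions into a positive reward. One difference is lost, and the gain is $\sqrt H$.
- Under sampling, a TD error can be as large as the value itself. Both differences are lost, and the gain is $H$.

Theorem 4 needs a further idea. Two noisy coordinates occupy both transmission slots almost all the time. Two tied actions are therefore updated rarely and one at a time, which keeps their values apart. The maximum converts this gap into growth. The appendices contain complete proofs.

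## 7. Conclusion and Future Work

For tabular Bellman iterations, error-feedback restricts the step-size by a factor $\delta\log H$, $\delta\sqrt H$, or $\delta H$, according to whether the update involves maximization and sampling. It remains open whether Top-$k$ attains the noiseless thresholds, and how its sampled threshold depends on $\delta$.

## References

[1] A. Mitra, G. J. Pappas, H. Hassani. Temporal difference learning with compressed updates: Error-feedback meets reinforcement learning. arXiv:2301.00944.

[2] F. Seide, H. Fu, J. Droppo, G. Li, D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.

[3] S. U. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.

[4] S. P. Karimireddy, Q. Rebjock, S. U. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

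[5] S. U. Stich, S. P. Karimireddy. The error-feedback framework. arXiv:1909.05350.

[6] H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. arXiv:1507.06970.

[7] D. B. Thomsen, A. Taylor, A. Dieuleveut. Tight analyses of first-order methods with error feedback. arXiv:2506.05271.

[8] D. B. Thomsen, A. Taylor, A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594.

[9] A. Beikmohammadi, S. Khirirat, S. Magnússon. Compressed federated reinforcement learning with a generative model. ECML PKDD, 2024.

[10] S. Salgia, Y. Chi. The sample-communication complexity trade-off in federated Q-learning. arXiv:2408.16981.

[11] S. Maity, A. Mitra. Adaptive quantization preserves fast rates for TD learning over rate-limited channels. arXiv:2611.12878.

[12] J.-B. Baillon, R. E. Bruck. The rate of asymptotic regularity is $O(1/\sqrt n)$. Lecture Notes in Pure and Applied Mathematics 178, 1996.

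[13] R. Cominetti, J. A. Soto, J. Vaisman. On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis. Israel J. Math., 2014.

[14] M. Bravo, R. Cominetti, M. Pavez-Signé. Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. arXiv:1705.09340.

[15] M. A. Dahleh, Y. Ohta. A necessary and sufficient condition for robust BIBO stability. Systems & Control Letters, 1988.

[16] S. Thrun, A. Schwartz. Issues in using function approximation for reinforcement learning. Connectionist Models Summer School, 1993.

## Appendix A. Preliminary Results and Facts

Contraction gives $\|\theta-\theta^*\|\le H\|F(\theta)-\theta\|$. Since each $F_t$ is a $\gamma$-contraction, (2) gives
$$\|x_{t+1}-\theta^*\|\le q\|x_t-\theta^*\|+2\alpha\|u_t\|+\alpha\sigma.\tag{3}$$

**Lemma 1 (Bound on the Memory).** *Let $\mathcal Q$ be admissible and put $\ell=1-1/(8\delta)$. Suppose $b_{j+1}\ge\ell b_j$ for all $j$, and $\|g_j\|\le b_j$ for $j\le t$. Then $\|e_t\|\le4\delta b_t$.*

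*Proof.* In the contractive case, $\|e_t\|\le\rho(\|e_{t-1}\|+\|g_t\|)$. Hence
$$\|e_t\|\le\sum_{j=0}^t\rho^{j+1}\|g_{t-j}\|\le\frac{b_t}{\ell-\rho}=\frac87\delta b_t.\tag{4}$$

For Top-$k$, let $|v|_{(i)}$ be the $i$-th largest modulus among the entries of $v$, taken to be zero for $i>K$. Then
$$|e_t|_{(i)}=|v_t|_{(i+k)}\le|e_{t-1}|_{(i+k)}+\|g_t\|.$$
Iterating, with $g_j=0$ for $j<0$, gives
$$\|e_t\|\le\sum_{j=0}^{\delta-1}\|g_{t-j}\|\le\delta\ell^{-\delta}b_t\le\frac87\delta b_t.\tag{5}$$

For the scaled sign, $\|e_t\|_2^2=\|v_t\|_2^2-\|v_t\|_1^2/K$. Expanding $\|e_{t-1}\|_2^2=\|v_t-g_t\|_2^2$ gives
$$\|v_t\|_2^2\le\|e_{t-1}\|_2^2+2b_t\|v_t\|_1\le\|e_{t-1}\|_2^2+2Kb_t^2+\frac{\|v_t\|_1^2}{2K}.$$
Since $\|v_t\|_1\ge\|e_t\|_2$, we obtain
$$\Big(1+\frac1{2K}\Big)\|e_t\|_2^2\le\|e_{t-1}\|_2^2+2Kb_t^2.$$
Now $\ell^{-2}\le1+1/(3K)$ and $1/3+1/8<1/2$, so induction gives $\|e_t\|_2\le4Kb_t$. ∎

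When $\alpha\delta\le1$ we have $\lambda\ge\ell$. The lemma then applies to any nonnegative combination of $\lambda^t$ and a constant.

For $\eta\in[\lambda,1]$, define $\Gamma_\eta=|B|_1+\alpha\sum_{j\ge0}\eta^{-j-1}|B^2A^j|_1$. Since $|A|_1=q<\lambda$, this is finite and continuous in $\eta$. Also $\Gamma_1=\Gamma$.

**Lemma 2 (Binomial Smoothing).** *Uniformly in $\alpha$ and $\eta$, we have $\Gamma_\eta\le C\log H$, and*
$$\Gamma_\eta=(1+o(1))\sqrt{\frac8{\pi e}}\,\frac{\log H}{1-\alpha}\quad\text{as }H\to\infty .$$
*Moreover, $\alpha\sum_{j\ge0}|BA^j|_1\ge c\sqrt H$ for $H\ge H_0$.*

*Proof.* Write $A=qS$, where $S=1+p(z-1)$ and $p=\alpha\gamma/q$. Put $\nu=p(1-p)$. Then $\nu\ge\alpha/4$ and $\nu=(1+O(1/H))\alpha(1-\alpha)$.

The coefficients of $S^n$ are the Binomial$(n,p)$ probabilities. Let $Z_n$ be the corresponding standardized variable. Differentiating $S^n$ once and twice in $p$ gives
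$$|(z-1)S^j|_1=\frac{\mathbb E|Z_{j+1}|}{\sqrt{(j+1)\nu}},\qquad |(z-1)^2S^j|_1=\frac{1}{(j+1)\nu}\,\mathbb E\left|Z_{j+2}^2-1-\frac{(1-2p)Z_{j+2}}{\sqrt{(j+2)\nu}}\right|.$$
The first expectation is at most 1. The second is at most 4 when $\alpha j\ge1$.

As $\alpha j\to\infty$, the Berry–Esseen theorem and the bound $\mathbb EZ_n^4\le3+1/(n\nu)$ show that the two expectations converge, uniformly in the other parameters, to their Gaussian values. For a standard normal $Z$ with density $\varphi$, these are
$$\mathbb E|Z|=\sqrt{2/\pi},\qquad \mathbb E|Z^2-1|=4\varphi(1)=\sqrt{8/(\pi e)}.$$

Since $B=\gamma(z-1)-1/H$,
$$|B^2S^j|_1=\gamma^2|(z-1)^2S^j|_1+O\Big(\frac1{H\sqrt{\alpha(j+1)}}+\frac1{H^2}\Big).$$
As $q\le\lambda^2$, the weights $w_j=q^j\eta^{-j-1}$ lie between $e^{-2\alpha j/H}$ and $\lambda^{-1}e^{-\alpha j/(2H)}$. The error term therefore contributes $O(H^{-1/2})$ to $\Gamma_\eta$.

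Fix $L\ge1$. The indices with $\alpha j\le L$ contribute $O(L)$, because $|B^2S^j|_1\le4$. For the remaining indices,
$$\sum_{\alpha j>L}\frac{w_j}{j+1}=\log H+O_L(1).$$
Taking $L=1$ proves the uniform bound. Letting $H\to\infty$ and then $L\to\infty$ proves the asymptotic formula.

Finally, $|BA^j|_1\ge q^j(\gamma|(z-1)S^j|_1-1/H)$ and $\alpha\sum_jq^j/H=1$. For a large fixed $L$, the indices with $L\le\alpha j\le H$ contribute at least a constant times $\sqrt H$ to $\alpha\sum_jq^j|(z-1)S^j|_1$. This proves the last claim. ∎

## Appendix B. From Large Gain to Divergence

An *amplifier of gain $G$* consists of a zero-reward MDP, a coordinate $i_*$, and vectors $u_0=0,u_1,\dots,u_N$ of norm at most 1. We require $|u_N(i_*)|=1$, and that the mean-path solution of (2) from $x_0=0$ satisfy
$$u_N(i_*)\,g_N(i_*)\ge G.$$
The vectors $u_t$ are freely chosen here. The next lemma shows that a compressor can produce them repeatedly.

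**Lemma 3 (Closing the Loop).** *Suppose an amplifier has $\alpha(\delta-1)G>1$. Then mean-path (1) diverges exponentially for some $\delta$-contractive compressor and initial point. The MDP consists of copies of the amplifier and additional single-action states. If $G>3$, the compressor can also satisfy $\|\mathcal Q(v)-v\|_2\le\rho\|v\|_2$.*

*Proof.* The hypothesis says $\rho(1+\alpha G)>1$. Choose $G'<G$, $\mu>1$, and an integer $L>N+1$ such that
$$\mu^{N+1}\le\rho(1+\alpha G'),\qquad 4Hq^{L-N-1}\le G-G'.$$

**Step 1: The trajectory.** Take $L$ disjoint copies of the amplifier, all started at zero. For each $l\ge0$, apply the perturbations $\mu^lu_0,\dots,\mu^lu_N$ to copy $l\bmod L$ at times $l,\dots,l+N$. At all other times the copies are unperturbed. Add one unperturbed absorbing state with zero reward and initial value $R>0$.

Let $U_t$ be the combined perturbation, so that $U_0=0$ and $\|U_t\|\le\mu^t$. Let $x_t,g_t$ be the resulting solution of (2).

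By (3), each copy has norm at most $2H\mu^t$ at time $t$. Before time $l$, copy $l\bmod L$ is either unused or has been unperturbed for $L-N-1$ steps. Its norm at time $l$ is therefore at most $2H\mu^lq^{L-N-1}$.

For a fixed perturbation, $x_t\mapsto x_{t+1}$ is a contraction and $x_t\mapsto g_t$ is 2-Lipschitz. Also, $F$ is positively homogeneous because the rewards vanish. Comparing with the solution started from zero shows that, at time $t=l+N$ and in this copy, $g_t(i_*)$ has the sign of $U_t(i_*)$ and
$$|g_t(i_*)|\ge\mu^{t-N}G'.\tag{6}$$

**Step 2: The compressor.** Set $e_{t-1}=U_t/\alpha$, $\theta_t=x_t-U_t$, and $v_t=e_{t-1}+g_t$. For $t\ge N$,
$$\rho\|v_t\|\ge\rho\mu^{t-N}(1/\alpha+G')\ge\mu^{t+1}/\alpha\ge\|e_t\|.$$
The entry of $v_t$ at the added absorbing state is $-Rq^t/H$. For large $R$, this gives $\|e_t\|_2\le\rho\|v_t\|$ for all $t<N$. It also shows that the $v_t$ are distinct.

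Define $\mathcal Q(v_t)=v_t-e_t$, and $\mathcal Q(v)=v$ at every other point. This compressor is $\delta$-contractive, and the constructed sequences satisfy (1). Since $\|g_t\|\le2\|\theta_t\|$, inequality (6) proves exponential divergence.

**Step 3: The Euclidean condition.** If $G>3$, also require $G'>3$ and $\mu^N\le5/4$. To each copy add $J$ unperturbed single-action states, started at zero, with zero reward and the same transition law as $i_*$. No transition leads to them.

The difference $\psi_t$ between $x_t(i_*)$ and the entry of any such state obeys $\psi_{t+1}=(1-\alpha)\psi_t+\alpha U_t(i_*)$. Their residuals therefore differ by at most $2\mu^t$. By (6), $\|v_t\|_2\ge\sqrt J\mu^{t-N}/2$ for $t\ge N$.

The new states leave $\|e_t\|_2=O(\mu^t)$ unchanged. Taking $J$ large, and then defining $\mathcal Q$ as in Step 2, gives $\|e_t\|_2\le\rho\|v_t\|_2$ for all $t$. ∎

## Appendix C. Policy Evaluation: Proof of Theorem 1

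Part (c) is contained in Lemma 2. For the other parts, evaluate $A$ and $B$ at the transition matrix $P$. Then $\|f(P)\|\le|f|_1$ for every polynomial $f$, and unrolling (2) gives
$$g_t=A^tg_0-Bu_t-\alpha\sum_{j=0}^{t-1}B^2A^ju_{t-1-j}.\tag{7}$$
Let $G_T=\max_{t\le T}\eta^{-t}\|g_t\|$. Equation (7) implies
$$G_T\le r_0+\Gamma_\eta\max_{t\le T}\eta^{-t}\|u_t\|.\tag{8}$$

**(a)** For $\eta>\rho$, the first inequality in (4) bounds the maximum in (8) by $\alpha\rho G_T/(\eta-\rho)$. As $\eta\uparrow1$, the resulting coefficient of $G_T$ tends to $\alpha(\delta-1)\Gamma<1$. Thus $\sup_TG_T<\infty$ for some $\eta<1$. Now use $\|\theta_t-\theta^*\|\le H\|g_t\|$.

**(d)** Take $\eta=\lambda$. Lemma 1 bounds the maximum in (8) by $5\alpha\delta G_T$. For small $c$, Lemma 2 gives $5\alpha\delta\Gamma_\lambda\le1/2$. Hence $G_T\le2r_0$.

**(b)** Take the deterministic path $0\to1\to\cdots\to N$, with $N$ absorbing, zero rewards, and $i_*=0$. For a polynomial $f=\sum_if_iz^i$ of degree at most $N$, we have $(f(P)u)(0)=\sum_if_iu(i)$.

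Choose the entries of $u_1,\dots,u_N$ in $\{\pm1\}$ so that every term of (7), at time $N$ and coordinate 0, is nonnegative. Then $u_N(0)=1$ and
$$g_N(0)=|B|_1+\alpha\sum_{j=0}^{N-2}|B^2A^j|_1.$$
This tends to $\Gamma$ as $N\to\infty$, so Lemma 3 applies for large $N$. ∎

## Appendix D. Control: Proof of Theorem 2

**Lemma 4 (Square-Root Gain).** *Let $F$ be a $\gamma$-contraction in any norm, and let $x_{t+1}=(1-\alpha)x_t+\alpha y_t$. Suppose $\|F(x_0)-x_0\|\le r$ and $\|y_t-F(x_t)\|\le r\lambda^t$ for $0\le t\le T$. Then*
$$\|y_t-x_t\|\le4\sqrt{2H}\,r\lambda^t\quad\text{for }0\le t\le T.$$

*Proof.* The case $r=0$ is trivial, so rescale the norm to make $r=1$. Put $x_t=y_t=x_0$ for $t<0$. The recursion and the bound $\|y_t-F(x_t)\|\le\lambda^t$ then hold for all integers $t\le T$.

Let $\kappa=\sqrt{2/H}$ and $\beta=1-\alpha\kappa$, and define
$$D_n=4H(1-\beta^n),\qquad R_n=4H\big(1-(1-\kappa)\beta^n\big).$$
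These sequences satisfy
$$(1-\alpha)D_n+\alpha R_n=D_{n+1},\qquad (1-\alpha)R_{n+1}+\alpha(\gamma D_{n+1}+2)\le\lambda R_n.\tag{9}$$
The equality is immediate. In the inequality, the constant terms agree. The comparison of the terms in $\beta^n$ follows from
$$\beta\big((1-\alpha)(1-\kappa)+\alpha\gamma\big)=1-\kappa+\alpha(1-\alpha)\kappa^2-\frac{\alpha\beta}H\ge1-\kappa\ge\lambda(1-\kappa).$$

We claim that for $0\le t\le T$ and all integers $m\le t$,
$$\|x_t-x_m\|\le\lambda^mD_{t-m},\qquad\|y_t-x_m\|\le\lambda^mR_{t-m}.\tag{10}$$
The first bound holds at $t=0$. Assume it holds at $t$. We prove the second at $t$ by increasing induction on $m$.

For all sufficiently negative $m$ it holds, because its left side is constant and its right side tends to infinity. If it holds at $m-1$, where $m\le t$, put $n=t-m$. Then (9) gives
$$\begin{aligned}\|y_t-x_m\|&\le(1-\alpha)\|y_t-x_{m-1}\|+\alpha\|y_t-y_{m-1}\|\\&\le\lambda^{m-1}\big[(1-\alpha)R_{n+1}+\alpha(\gamma D_{n+1}+2)\big]\le\lambda^mR_n.\end{aligned}$$
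The two bounds at $t$, with the equality in (9), give the first bound at $t+1$. This proves (10). Take $m=t$ and note that $R_0=4\sqrt{2H}$. ∎

**Proof of Theorem 2(a).** We show by induction that $\|u_t\|\le r_0\lambda^t/2$. This holds at $t=0$, so assume it up to time $t$.

For $j\le t$, the vector $y_j=F(\theta_j)+u_j$ satisfies $y_j-x_j=g_j$ and $\|y_j-F(x_j)\|\le2\|u_j\|\le r_0\lambda^j$. Lemma 4 gives $\|g_j\|\le6\sqrt H\,r_0\lambda^j$. Lemma 1 then gives
$$\|u_{t+1}\|\le24\alpha\delta\sqrt H\,r_0\lambda^t\le0.4\,r_0\lambda^t\le r_0\lambda^{t+1}/2.$$
With this bound and $\|x_0-\theta^*\|\le Hr_0$, induction in (3) yields $\|x_t-\theta^*\|\le2Hr_0\lambda^t$. Adding $\|u_t\|$ proves the claim. ∎

**Proof of Theorem 2(b).** Use the path from Appendix C, now with two identical actions at each state. Let $P$ be the transition matrix of the path. Write the two entries of $x_t$ at each state as $m_t\pm\xi_t$, and perturb them by $\pm a_t$.

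With $d_t=\xi_t-a_t$, the entries of $x_t-u_t$ are $m_t\pm d_t$. Their maximum is $m_t+|d_t|$. Thus (2) becomes
$$m_{t+1}=Am_t+\alpha\gamma P|d_t|,\qquad\xi_{t+1}=\xi_t-\alpha d_t.$$

Prescribe vectors $w_1,\dots,w_{N-1}$ with entries in $\{0,1/2\}$ and $w_t(0)=0$. Put $a_0=0$. For $1\le t<N$, choose $a_t$ so that $d_t=w_t\operatorname{sign}(\xi_t)$ entrywise. By induction, $\|\xi_t\|\le\alpha/2$ and $\xi_t(0)=0$. In particular $\|a_t\|\le1$, and
$$(Bm_N)(0)=\alpha\gamma\sum_{j=0}^{N-2}(BA^jPw_{N-1-j})(0).$$

Let every $w_{N-1-j}$ equal $1/2$ exactly on the positive coefficients of $zBA^j$, or let every one equal $1/2$ exactly on the negative coefficients. One of these two choices gives
$$|(Bm_N)(0)|\ge G:=\frac{\alpha\gamma}4\sum_{j=0}^{N-2}|BA^j|_1.$$

Let $i_*$ be one action at state 0. At time $N$, perturb only this coordinate, by $\operatorname{sign}((Bm_N)(0))$. Then
$$g_N(i_*)=(Bm_N)(0)+\gamma|\xi_N(1)|+u_N(i_*),$$
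so $u_N(i_*)g_N(i_*)\ge G$. This is an amplifier of gain $G$. By Lemma 2, $G$ exceeds a universal constant times $\sqrt H$ when $N$ is large. Lemma 3 completes the proof. ∎

## Appendix E. Sampled Q-Learning: Proof of Theorem 3

**(a)** Let $b_t=\lambda^t\|\theta_0-\theta^*\|+4H\sigma$. We claim that
$$\|x_t-\theta^*\|\le b_t,\qquad\|u_t\|\le b_t/(8H).$$
Both hold at $t=0$. If they hold up to time $t$, then $\|g_j\|\le\sigma+2\|\theta_j-\theta^*\|\le3b_j$ for $j\le t$. Lemma 1 gives $\|u_{t+1}\|\le12\alpha\delta b_t\le b_{t+1}/(8H)$. Inequality (3) gives
$$\|x_{t+1}-\theta^*\|\le\Big(q+\frac\alpha{4H}+\frac\alpha{4H}\Big)b_t=\lambda b_t\le b_{t+1}.$$
Hence $\|\theta_t-\theta^*\|\le2b_t$ for all $t$.

**(b)** The MDP has zero rewards and three states:

- State $\mathsf s$ has two actions, $+$ and $-$, both returning to $\mathsf s$.
- State 1 has one action, leading to $\mathsf s$ or to 0 with equal probability.
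- State 0 is absorbing.

Order the coordinates as $(+,-,1,0)$ and start at $\theta_0=(1,1,0,0)$. Use the $\delta$-contractive compressor
$$\mathcal Q(v)=v-\rho\|v\|\,(-\chi,\chi,1,0),\qquad\chi=\operatorname{sign}\big(v(+)-v(-)\big).$$
Coordinate 0 stays at zero. Write $\theta_t(\pm)=m_t\pm d_t$, and put
$$D_t=|d_t|,\qquad V_t=m_t+D_t,\qquad E_t=\rho\|v_t\|,\qquad E_{-1}=0.$$

The memories of $+$ and $-$ sum to zero, and the choice of $\chi$ forces $|d_{t+1}-d_t|\ge\alpha E_t$. Therefore
$$m_{t+1}=qm_t+\alpha\gamma D_t>0,\qquad\alpha E_t\le D_t+D_{t+1}.\tag{11}$$
We always have $\|v_t\|\ge|v_t(+)-v_t(-)|/2\ge E_{t-1}-D_t$. When state 1 draws $\mathsf s$, we also have $\|v_t\|\ge E_{t-1}+\gamma V_t-\theta_t(1)$. Consequently,
$$\mathbb EE_t/\rho\ge\mathbb EE_{t-1}+\tfrac12\mathbb E\big[\gamma V_t-\theta_t(1)-D_t\big].\tag{12}$$

Suppose $\sup_t\mathbb E\|\theta_t\|<\infty$. For $\beta\in(0,1)$, write $\widehat f=\sum_{t\ge0}\beta^t\mathbb Ef_t$. By (11), all such sums below converge absolutely. Equation (2) gives
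$$(\beta^{-1}-1)\,\widehat x(1)=\alpha\big(\gamma\widehat V/2-\widehat\theta(1)\big).$$
Since $x_t(1)\ge\theta_t(1)$ and $\widehat V>0$, it follows that $\widehat\theta(1)\le\gamma\widehat V/2$. Summing (11) and (12), and using $\widehat V\ge\widehat m$, now gives
$$(\rho^{-1}-\beta)\widehat E\ge\frac{\gamma\widehat m}4-\frac{\widehat D}2,\qquad \alpha\widehat E\le(1+\beta^{-1})\widehat D,\qquad \alpha\gamma\widehat D\le(\beta^{-1}-q)\widehat m.$$
Eliminate $\widehat E$ and $\widehat D$, divide by $\widehat m>0$, and let $\beta\uparrow1$. The result is
$$\gamma^2H\le2+\frac8{\alpha(\delta-1)}.$$
As $\gamma^2H>H-2$, this forces $\alpha(\delta-1)(H-4)<8$. Since $\delta\ge2$ and $H\ge8$, we get $\alpha<32/(\delta H)$, a contradiction. ∎

## Appendix F. Divergence of Top-2: Proof of Theorem 4

Put
$$\tau=\Lambda^{1/3},\qquad n=\lceil\tau/\alpha\rceil,\qquad\kappa=\frac1{10\tau^2}.$$
We take $\Lambda$ large and fixed, and let $H\to\infty$, so that $\alpha\to0$. All $o(1)$ terms are uniform over times and sample paths. Note that $n/H=(1+o(1))\tau^{-2}$.

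Add a single-action state 2, with zero reward, to the MDP of Appendix E. With probability $1/n$ it moves to state 1, and we call such a time-step *quiet*. Otherwise it moves to $\mathsf s$ or to 0 with equal probability. Call coordinates 1 and 2 the *probes*.

Start with $\theta_0(\pm)=1$ and all other entries zero. Coordinate 0 stays at zero. Define
$$X_t=\frac{x_t(+)+x_t(-)}2,\qquad V_t=\max\{\theta_t(+),\theta_t(-)\},\qquad\Delta_t=|\theta_t(+)-\theta_t(-)|.$$
Equation (2) gives
$$X_{t+1}-X_t=\alpha\big(\Delta_t/2-V_t/H\big).\tag{13}$$

**Step 1: Pathwise bounds.** For small $\alpha$, we claim that $X_t>0$ and
$$\|u_t\|\le20\alpha X_t,\quad|x_t(+)-x_t(-)|\le50\alpha X_t,\quad|x_t(1)|\le\tfrac32X_t,\quad|x_t(2)|\le2X_t.\tag{14}$$
This holds at $t=0$. Assume it up to time $t$. For $j\le t$ we then have
$$\|g_j\|\le5X_j,\qquad V_j=(1+O(\alpha))X_j,\qquad\Delta_j=O(\alpha)X_j.$$
Since $1/H\le\alpha$, equation (13) gives $X_{j+1}=(1+O(\alpha^2))X_j$. The first inequality in (5), with $\delta=3$, now proves the first bound of (14) at $t+1$.

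For the other three bounds, write $x_{t+1}=(1-\alpha)x_t+\alpha(F_t(\theta_t)+u_t)$. The corresponding quantities for $F_t(\theta_t)+u_t$ are at most $40\alpha X_t$, $(1+O(\alpha))X_t$, and $(3/2+O(\alpha))X_t$. Each is at most $4/5$ of its bound in (14). So each quantity at time $t+1$ is at most $1-\alpha/5$ times its bound at time $t$. Since $X_{t+1}\ge(1-O(\alpha^2))X_t$, the claim follows.

**Step 2: A favorable event.** Divide time into blocks of $16n$ steps. Fix a block starting at $t_0$, and put $X=X_{t_0}$. By Step 1, $X_t$ and $V_t$ both equal $(1+o(1))X$ throughout the block. In particular,
$$\sum_{t\in\text{block}}V_t/H\le17\tau^{-2}X.\tag{15}$$

Split the block into 16 windows of $n$ steps: one initial window, then three groups of five. Generate the transitions of the probes from independent quiet indicators and independent fair bits $\zeta_t(1),\zeta_t(2)$, where bit 1 selects $\mathsf s$. Let $\mathcal E$ be the event that both of the following hold:

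1. The initial window has no quiet step, and the five windows of each group have exactly $0,1,0,1,0$ quiet steps.
2. For both probes $i$ and every $t$ in the block,
$$\Big|\sum_{j=t_0}^{t-1}\alpha(1-\alpha)^{t-1-j}\big(\zeta_j(i)-\tfrac12\big)\Big|\le\kappa/2.$$

The first condition has probability at least $4^{-16}$. The second is independent of it. By Hoeffding's inequality, it fails with probability at most $64n\,e^{-\kappa^2/(2\alpha)}=o(1)$. Thus $\mathbb P(\mathcal E)\ge p_0:=4^{-17}$. The indicators of these events are independent and identically distributed across blocks.

On $\mathcal E$, unroll the recursion for $x_t(i)$ from $t_0$. After the initial window, the initial value contributes at most $3e^{-\tau}X$ to $x_t(i)-X/2$. The bits contribute at most $\kappa X/2$. The perturbations, the six quiet steps, and the differences $\gamma V_j-X$ contribute $o(1)X$. For large $\tau$, we conclude that throughout the three groups
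$$|\theta_t(i)-X/2|\le\kappa X\qquad(i=1,2).$$
Hence a probe that draws $\mathsf s$ or 0 has $|g_t(i)|\ge X/3$. On a quiet step, $|g_t(2)|\le3\kappa X$.

**Step 3: The two actions stay apart.** We claim that on $\mathcal E$,
$$S:=\sum_{t\in\text{block}}\Delta_t\ge\frac X{10\tau}.\tag{16}$$
Suppose not. Since $|g_t(\pm)|\le\Delta_t+V_t/H$, inequality (15) gives $\sum_{t\in\text{block}}|g_t(\pm)|<X/10$ for large $\tau$.

Call a transmission of $+$ or $-$ *large* if its modulus is at least $X/10$. A transmission resets that coordinate's memory to zero. So only the first transmission of each action in the block can be large, and one of the three groups contains no large transmission. We work in that group.

If a probe is not selected at some step, then one of $+,-,0$ is selected, and so that probe has $|v_t(i)|<X/10$. Both probe memories are therefore below $X/10$ in modulus after every step of the group. From the second step onward, a probe that draws $\mathsf s$ or 0 has $|v_t(i)|>X/3-X/10>X/10$, so it must be selected. After the first step, then, the entries $\theta_t(\pm)$ can change only at the two quiet steps $t_1<t_2$.

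At each of these two steps, probe 1 is selected. Probe 2 was selected at the preceding step, so $|v_t(2)|=|g_t(2)|\le3\kappa X$.

Let $a$ be a maximizing action on the interval $(t_1,t_2]$, where $\theta_t(\pm)$ are constant. There $g_t(a)=-V_t/H$. Since $t_2-t_1\ge n$ and $|e_{t_1}(a)|\le|v_{t_1}(a)|$,
$$|v_{t_1}(a)|+|v_{t_2}(a)|\ge nV_{t_2}/H\ge8\kappa X.$$
At one of the two quiet steps, the second slot therefore goes to one of $+,-$, with a transmitted value of modulus at least $4\kappa X$. The other action is unchanged, so $\theta_t(+)-\theta_t(-)$ jumps by at least $4\alpha\kappa X$.

Within the group, this difference is constant for at least $n$ time-steps on each side of the jump. On one side its modulus is at least $2\alpha\kappa X$. Hence $S\ge2\alpha n\kappa X\ge X/(5\tau)$, a contradiction. This proves (16).

**Step 4: Growth.** Summing (13) over the block, and using (15) and (16), gives
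$$\log\frac{X_{t_0+16n}}{X_{t_0}}\ge\alpha\Big(\frac{\mathbf 1_{\mathcal E}}{20\tau}-\frac{17}{\tau^2}\Big)-O(\alpha^2).$$
The right side has positive mean when $\tau>340/p_0$ and $\alpha$ is small. By the strong law of large numbers, $X_t$ almost surely grows exponentially along the block boundaries. Within each block, $\|\theta_t\|\ge V_t=(1+o(1))X_{t_0}$. This proves the theorem. ∎
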